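\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\newcommand{\Rf}{R_{\rm full}}
\newcommand{\Ra}{R_{\rm any}}
\allowdisplaybreaks

\begin{document}
\title{The Value of Dead Zones: Tight Revenue Bounds for\\ Uneven Coverage of a Supplementary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless service provider (WSP) sells a base plan (e.g., cellular) and a bundle that adds a supplementary technology (e.g., WiFi), each at a flat price. Joe-Wong, Sen, and Ha showed that full supplementary coverage maximizes revenue when valuations are uniform, congestion is linear, and all users have the same coverage. We ask how much the WSP can gain when coverage differs between users. As in their model, congestion on a technology depends on its total load. We assume that the bundle costs at least as much as the base plan. With uniform valuations and linear congestion, full coverage is then never optimal: it pays to leave gaps for the users who value the service most. Our main theorem shows that, for all valuation distributions and all continuous nondecreasing congestion costs, uneven coverage multiplies the optimal revenue by at most $1+\ln 2\approx1.693$, and that this constant is tight. For each regular distribution, we give an exact formula for the largest gain over all qualities and congestion costs. It equals $3/2$ for the uniform distribution, and its maximum is $e/(e-1)$.
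\end{abstract}

\section{Introduction}\label{sec:intro}

WiFi hotspots and femtocells serve small areas. Two subscribers who pay the same fee for such a network may therefore get very different use out of it, depending on where they live and work. If willingness to pay also varies between neighborhoods, then a wireless service provider (WSP) that places its access points is deciding which customers get the better service, even though everyone sees the same prices.

Joe-Wong, Sen, and Ha \cite{jsh} introduced a model in which users choose between a base technology and a bundle of the base and a supplementary technology, both subject to congestion. They assume that users are spread evenly, so that every bundle subscriber offloads the same fraction $\eta$ of her traffic. For uniform valuations and linear congestion, they prove that revenue is largest at $\eta=1$ \cite[Prop.~4]{jsh}. In their analysis, the reason to stop short of full coverage is the cost of deployment.

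We keep their utilities and their two flat prices, and give each user her own coverage factor. Deployment is free, so a gap in coverage must be justified by revenue alone. Throughout, the bundle costs at least as much as the base plan. We consider the following questions:

\begin{IEEEitemize}
\item \emph{When does full coverage remain optimal?} Uneven coverage gains nothing if coverage is a nondecreasing function of valuation. It also gains nothing if coverage is independent of valuation and the valuation distribution is regular (Prop.~\ref{prop:nogain}).

\item \emph{Can a WSP earn more by covering less?} It can, in every market with the uniform valuations and linear congestion of \cite{jsh}, by reducing the coverage of its highest-valuation users (Result~\ref{res:never}). In a numerical example from \cite{jsh}, the gain exceeds $17\%$.

\item \emph{How large can the gain be?} The gain from personalized prices is unbounded over all valuation distributions. We show that personalized coverage gains a factor of at most $1+\ln2$, and that no smaller constant is valid (Theorem~\ref{thm:main}).

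\item \emph{How does the gain depend on the valuations?} For every regular distribution, we determine the largest gain over all qualities and congestion costs (Theorem~\ref{thm:regular}). The sharp constants are $e/(e-1)$ for all regular distributions, about $1.542$ under a monotone hazard rate, and $3/2$ for the uniform distribution (Result~\ref{res:classes}).
\end{IEEEitemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:patterns} answers the first two questions and Section~\ref{sec:bounds} the last two. Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}

Our question lies between the economics of offloading and the theory of monopoly discrimination.

\subsection{Traffic Offloading}

The closest work is \cite{jsh}. Wang and Berry \cite{wang} study bundles of licensed and unlicensed service in which all customers spend the same share of time on the unlicensed band. They show that a monopolist gains nothing from such a bundle over selling the two bands separately. Hao and Duan \cite{hao} study a crowdsourced WiFi add-on whose common coverage grows with its adoption, and Lee et al.\ \cite{lee} quantify the revenue gained when users delay traffic until WiFi is available. Proposition~\ref{prop:nogain} extends the full-coverage result of \cite{jsh} and is similar in spirit to the monopoly result of \cite{wang}. Our main results concern arbitrary dependence between coverage and valuation. We know of no earlier bound on the revenue this can add.

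\subsection{Quality and Price Discrimination}

With full coverage, the WSP faces a Mussa--Rosen screening problem \cite{mussa} with congestion. Spence \cite{spence} observed that a monopolist chooses quality with its marginal customer in mind, and the same incentive drives our examples. A seller may also profit from damaging a good \cite{damaged} or rationing it \cite{loertscher}. In those models, low-valuation buyers select the inferior version in return for a lower price. In our examples, location assigns the inferior service to high-valuation buyers, with no discount.

Customer-specific quality has been studied in competitive models \cite{ghose,li}, and worst-case bounds are known for customer-specific prices \cite{egh,bcw}. We bound the value of customer-specific quality at common prices, when that quality comes from two congestible resources.

We use the quantile view of revenue of Bulow and Roberts \cite{bulow}. The form $1/(1-\beta)$ of Theorem~\ref{thm:regular} follows a device from selfish routing \cite{correa}, with a different $\beta$. The inequality $\beta\le1/e$ and its extremal distribution are essentially Condorelli and Szentes' bound on a buyer's surplus under monopoly pricing \cite{cs}. What is new in Theorem~\ref{thm:regular} is that this one-product quantity exactly determines the gain in the two-plan market.

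\section{Adoption Model with Uneven Coverage}\label{sec:model}

We first describe the users' choices. We then show what any equilibrium implies about the revenue available under full coverage.

\subsection{User Decisions}

There is a unit mass of infinitesimal users. Their valuations $\theta\in[0,1]$ follow an arbitrary distribution $F$, and $S(\theta)$ is the fraction whose valuation is at least $\theta$. The quantile function
\[
\vartheta(s)=\sup\{\theta:S(\theta)\ge s\},\qquad 0<s\le1,
\]
is nonincreasing and left-continuous. We set $\vartheta(0)=\vartheta(0+)$, and call $F$ \emph{regular} if $s\vartheta(s)$ is concave.

The base and supplementary technologies have qualities $0<q_1<q_2$, and $\delta=q_2-q_1$. Their congestion costs $C_1,C_2$ (written $-T_1,-T_2$ in \cite{jsh}) are continuous nondecreasing functions of their total loads. We allow any real $C_i(0)$, which represents a cost or benefit that does not depend on valuation. A \emph{market} is a tuple $(F,q_1,q_2,C_1,C_2)$.

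Each user has a coverage factor $\eta\in[0,1]$. A \emph{coverage pattern} is any joint distribution of $(\theta,\eta)$ whose first marginal is $F$. Every subscriber generates one unit of traffic, and a bundle subscriber sends the fraction $\eta$ of it over Technology 2. Let $z$ and $y$ be the loads on Technologies 1 and 2. The base plan costs $p$ and the bundle costs $P=p+\Delta$. Their respective utilities are
\begin{align}
&\theta q_1-C_1(z)-p,\label{eq:base}\\
&(1-\eta)\big(\theta q_1-C_1(z)\big)+\eta\big(\theta q_2-C_2(y)\big)-P,\label{eq:bundle}
\end{align}
and not subscribing yields zero. In an \emph{equilibrium}, each user takes a best option given the loads that these choices generate. We ignore null sets of users. If a mass $X$ subscribes, and a mass $x$ of these take the bundle, the revenue is $R=pX+\Delta x$.

Let $\Rf$ be the supremum of $R$ over all $p\in\mathbb R$, $\Delta\ge0$, and equilibria with $\eta\equiv1$. Let $\Ra$ be the same supremum taken over all coverage patterns as well. Thus $\Ra$ is the revenue of a WSP that can target coverage perfectly, and it bounds the revenue under any actual geography.

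The condition $\Delta\ge0$ loses nothing if users can switch Technology 2 off, since a discounted bundle then simply replaces the base plan.\footnote{If offloading is compulsory, our main bound needs this condition. Let $q_1=1$, $q_2=2$, $C_1\equiv0$, and $C_2\equiv3$. Give a fraction $1/N$ of users $(\theta,\eta)=(1,1)$ and the rest $(1/N,0)$. Then $\Rf=1/N$, while $p=1$ and $P=1/N$ earn $(2-1/N)/N$.}

\subsection{A Full-Coverage Benchmark}\label{sec:bench}

Fix an equilibrium of some pattern. Order the subscribers by decreasing valuation, breaking ties at random, so that their \emph{ranks} $s$ are spread uniformly over $(0,X]$. A subscriber of rank $s$ has valuation at most $\vartheta(s)$. Her values for the base service and for a complete upgrade are therefore at most
\begin{align*}
U(s)&=q_1\vartheta(s)-C_1(z),\\
V(s)&=\delta\vartheta(s)+C_1(z)-C_2(y).
\end{align*}
Let $\pi\in\{p,P\}$ be her payment. Let $h$ be the fraction she offloads, which is $\eta$ on the bundle and $0$ on the base plan. From (\ref{eq:base}) and (\ref{eq:bundle}),
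\begin{align}
\pi&\le U(s)+hV(s)&&\text{for all subscribers},\label{eq:ir}\\
\Delta&\le hV(s)&&\text{for bundle subscribers}.\label{eq:ic}
\end{align}
Integrals without limits run over all subscribers, so $R=\int\pi$, $y=\int h$, and $z=X-y$.

Under full coverage, the WSP could instead sell the bundle to the top mass $r$ of users and the base plan to the next mass $t$. This gives the following benchmark.

\begin{proposition}\label{prop:bench}
If $y>0$, then $V(y)\ge\Delta$ and $U(y)+V(y)\ge P$. For all $0\le r\le y$ and $0\le t\le z$,
\begin{equation}
\Rf\ge(r+t)U(r+t)+rV(r).\label{eq:bench}
\end{equation}
\end{proposition}

\section{Selected Coverage Patterns}\label{sec:patterns}

\subsection{Patterns That Gain Nothing}

Differences in coverage need not help the WSP.

\begin{proposition}\label{prop:nogain}
Every equilibrium of a coverage pattern has revenue at most $\Rf$ if either (a) $\eta$ is a nondecreasing function of $\theta$, or (b) $\eta$ is independent of $\theta$ and $F$ is regular.
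\end{proposition}

Part (a) includes constant $\eta$. Among common coverage factors, $\eta=1$ is thus optimal for every valuation distribution and all congestion costs.

\subsection{Effect of a Targeted Gap}

The conclusion changes when the gaps fall on high-valuation users. A flat price leaves these users a surplus, so they still subscribe after losing some coverage. The capacity they release improves the service of marginal users, who determine the price.

\begin{result}\label{res:never}
\emph{With uniform valuations and linear congestion, full coverage never maximizes revenue over all patterns.}

If $F$ is uniform on $[0,1]$ and $C_i(\ell)=\gamma_i\ell$ with $\gamma_1,\gamma_2>0$, then $\Ra>\Rf$.
\end{result}

For example, take $q_1=\gamma_1=50$ and $q_2=\gamma_2=100$, as in \cite[Sec.~V-A]{jsh}. Then $\Rf=100/7\approx14.29$. Now set $p=42$ and $\Delta=0$. At loads $z=0.22$ and $y=0.18$, users with $\theta<0.6$ do not subscribe, and those with $\theta\ge0.6$ accept the bundle if
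\[
\eta\ge\frac{53-50\theta}{50\theta-7}.
\]
The right side falls from $1$ to $3/43$ on $[0.6,1]$, and its integral is $0.92\ln(43/23)-0.4<0.18$. Any pattern that meets this requirement and has integral $0.18$ over $[0.6,1]$ gives an equilibrium. Its revenue is $16.8$, a gain of $17.6\%$.

\section{Largest Possible Revenue Gains}\label{sec:bounds}

We now determine how far this effect can go. Our extremal markets come from one construction, in which each subscriber gets about the least coverage that makes her subscribe.

\begin{proposition}\label{prop:construct}
Fix $F$, $c\in\mathbb R$, $\kappa>0$, and $X\in(0,1]$. Let
\[
u=\vartheta-c,\quad z=\frac1\kappa\int_0^X\min\{\kappa,u(s)\}\,ds,\quad y=X-z.
\]
Suppose that $0\le u(X)\le\kappa$ and $y,z>0$. For every small $\epsilon>0$, there is a market with distribution $F$ in which $\Ra\ge\kappa X$ and
\begin{equation}
\Rf\le\sup_{\substack{0\le r\le y\\0\le t\le z}}\big\{(r+t)u(r+t)+\kappa r\big\}+O(\epsilon).\label{eq:construct}
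\end{equation}
If $c\ge\kappa$, the market can be chosen with $C_1(0)=C_2(0)=0$.
\end{proposition}

\subsection{Arbitrary Valuation Distributions}

\begin{theorem}\label{thm:main}
In every market,
\[
\Ra\le(1+\ln2)\,\Rf.
\]
No smaller constant is valid, even if $C_1(0)=C_2(0)=0$.
\end{theorem}

A WSP that covers everyone and prices optimally therefore earns at least $59\%$ of what any coverage pattern could earn. It needs no information about where its high-valuation users are.

The constant has a simple origin. Suppose that Technology 2 has room for one unit of users, that the user of rank $s\le1$ values it at $1/s$, and that further users value it at $1$. Suppose also that congestion makes Technology 1 worth one unit less to everyone. Full coverage earns $1$. At price $1$, however, the user of rank $s\le1$ will tolerate spending a fraction $\min\{1,1/s-1\}$ of her time on Technology 1. These fractions integrate to $\ln2$, and the released capacity serves that many additional subscribers.

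\subsection{Regular Valuation Distributions}

Let $G(F)$ be the least constant such that $\Ra\le G(F)\Rf$ in all markets with distribution $F$. Let $\beta(F)$ be the least $b\in[0,1]$ such that
\begin{equation}
\int_{b\kappa}^{\kappa}S(c+\xi)\,d\xi\le\sup_{\xi\ge0}\xi S(c+\xi)\label{eq:beta}
\end{equation}
for all $c\in\mathbb R$ and $\kappa>0$. The right side is the profit of a one-product monopolist with unit cost $c$. Neither coverage nor congestion appears in this definition.

\begin{theorem}\label{thm:regular}
For every regular distribution $F$,
\[
G(F)=\frac1{1-\beta(F)}.
\]
\end{theorem}

Evaluating (\ref{eq:beta}) gives sharp constants for the usual classes of distributions. Let $b^\ast\approx0.3516$ be the root in $(0,1)$ of $e(1-b)b^{b/(1-b)}=1$.

\begin{result}\label{res:classes}
\emph{Regularity conditions reduce the largest gain, but it is still $50\%$ for uniform valuations.}

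The maximum of $G(F)$ over each class in Table~\ref{tab:constants} is the value shown. These constants remain sharp when $C_1(0)=C_2(0)=0$.
\end{result}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Supremum of $\Ra/\Rf$ over all qualities and congestion costs.}
\label{tab:constants}
\begin{tabular}{|l|c|}
\hline
Valuation distributions & Largest gain\\ \hline
All & $1+\ln2\approx1.693$\\ \hline
Regular & $e/(e-1)\approx1.582$\\ \hline
Monotone hazard rate ($S$ log-concave) & $1/(1-b^\ast)\approx1.542$\\ \hline
Uniform on $[0,1]$ & $3/2$\\ \hline
\end{tabular}
\end{table}

The three beta distributions simulated in \cite{jsh} have monotone hazard rates, so the third row bounds their gains.

\subsection{Convex and Linear Congestion}

The normalized congestion costs in Prop.~\ref{prop:construct} rise quickly, level off, and rise again at capacity. Large gains also occur with convex costs, although there we have not found the exact constants.

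\begin{proposition}\label{prop:shape}
The supremum of $\Ra/\Rf$ lies
\begin{IEEEitemize}
\item[(a)] in $[3/2,\,1+\ln2]$ over markets with convex congestion costs and $C_1(0)=C_2(0)=0$;
\item[(b)] in $[(1+\sqrt2)/2,\,3/2]$ over the uniform, linear markets of Result~\ref{res:never}.
\end{IEEEitemize}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

When users differ in their coverage, a WSP with flat prices can profit from dead zones even if filling them is free. In our examples it does so by giving the least coverage to the users who value it most. Provided the bundle is not discounted, the gain is at most a factor of $1+\ln2$. This bound is tight, and for each regular valuation distribution the largest gain is exactly $1/(1-\beta(F))$.

Closing the two intervals in Prop.~\ref{prop:shape} remains open. We have also kept the assumption of \cite{jsh} that each technology has a single congestion level, as with a shared backhaul. Our bounds do not address hotspots that congest separately, or competition between WSPs.

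\appendices
\section{Proofs}

We write $a^+=\max\{a,0\}$ and
\begin{align*}
\Phi(r,t)={}&(r+t)q_1\vartheta(r+t)+r\delta\vartheta(r)\\
&-tC_1(t)-rC_2(r).
\end{align*}

\subsection{Proposition \ref{prop:bench}}

Suppose that $y>0$. Subscribers with $h>0$ have mass at least $y$, so for every $s'<y$ one of them has rank $s>s'$. For her, (\ref{eq:ic}) and $\Delta\ge0$ give $V(s)\ge hV(s)\ge\Delta$, and then (\ref{eq:ir}) gives $U(s)+V(s)\ge P$. Both inequalities pass to $s'$ by monotonicity, and to $y$ by left-continuity.

For (\ref{eq:bench}), put $n=r+t$ and give everyone full coverage. Index all users by their quantile $s\in(0,1]$. If $r=0$, the base price $q_1\vartheta(t)-C_1(t)\ge U(t)$ and a prohibitive $\Delta$ suffice. Otherwise, define
\[
D(\rho)=\delta\vartheta(\rho)+C_1(n-\rho)-C_2(\rho),\qquad 0<\rho\le r.
\]
This function is nonincreasing and left-continuous.

If $D(r)\ge0$, use the base price $q_1\vartheta(n)-C_1(t)$ and the surcharge $D(r)$. At loads $t$ and $r$, user $s$ gets utility $q_1(\vartheta(s)-\vartheta(n))$ from the base plan, and a further $\delta(\vartheta(s)-\vartheta(r))$ from the bundle. It is thus an equilibrium for $(0,r]$ to take the bundle and $(r,n]$ the base plan. The revenue is $\Phi(r,t)$. This is at least $nU(n)+rV(r)$, because $C_1(t)\le C_1(z)$ and $C_2(r)\le C_2(y)$.

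If $D(r)<0$, let $\rho<r$ be the largest point at which $D\ge0$, or $0$ if there is none. Sell both plans at the price $p'=q_1\vartheta(n)-C_1(n-\rho)$. The bundle's advantage
\[
\delta\vartheta(s)+C_1(n-\rho)-C_2(\rho)
\]
is nonnegative for $0<s\le\rho$, and is at most $D(\rho+)\le0$ for $s>\rho$. It is thus an equilibrium for $(0,\rho]$ to take the bundle and $(\rho,n]$ the base plan. Taking $s=r$ shows that
\[
p'\ge q_1\vartheta(n)+\delta\vartheta(r)-C_2(\rho)\ge U(n)+V(r).
\]
Since $V(r)\ge V(y)\ge0$, the revenue $np'$ is at least $nU(n)+rV(r)$. \hfill\IEEEQED

\subsection{Proposition \ref{prop:nogain}}

By (\ref{eq:bench}), it suffices to prove
\begin{equation}
R\le XU(X)+yV(y).\label{eq:sorted}
\end{equation}

(a) A bundle subscriber with $h=0$ pays $p$ by (\ref{eq:ic}), and we count her as a base subscriber. If no bundle subscribers remain, then $R=pX\le XU(X)$.

Otherwise, let $\hat U(\theta)$ and $\hat V(\theta)$ denote $U$ and $V$ with $\theta$ in place of $\vartheta(s)$. Let $\theta_0\le\vartheta(X)$ be the infimum of all subscribers' valuations. Let $\theta_b\le\vartheta(x)$ and $\eta_b$ be the infima of the bundle subscribers' valuations and coverage factors. Since $\eta$ is nondecreasing in $\theta$, one sequence of bundle subscribers approaches both infima. Hence $\hat V(\theta_b)\ge0$ and
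\[
\eta_b\hat V(\theta_b)\ge\max\{\Delta,\,P-\hat U(\theta_b)\}.
\]
Also $x\eta_b\le y\le x$, so $x\eta_b\hat V(\theta_b)\le yV(y)$.

If $\hat U(\theta_0)\ge p$, then $pX\le XU(X)$ and $\Delta x\le yV(y)$, which gives (\ref{eq:sorted}).

If $\hat U(\theta_0)<p$, then $\theta_b=\theta_0$ and $\eta_b\hat V(\theta_b)>\Delta$. A base subscriber would have $\theta>\theta_b$ and $\eta\ge\eta_b$, so she would strictly prefer the bundle. Thus $x=X$, and $R=PX\le X\hat U(\theta_0)+x\eta_b\hat V(\theta_b)$ again gives (\ref{eq:sorted}).

(b) Condition on $\eta$. Each class has valuation distribution $F$ and constant coverage, and all classes face the same prices and congestion costs. The argument in (a) bounds the class's conditional revenue by $X_\eta U(X_\eta)+y_\eta V(y_\eta)$, where $X_\eta$ and $y_\eta$ are its conditional adoption and offloaded traffic. These average to $X$ and $y$. Since $sU(s)$ and $sV(s)$ are concave, Jensen's inequality gives (\ref{eq:sorted}). \hfill\IEEEQED

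The right side of (\ref{eq:sorted}) equals $\Phi(y,z)$. Applying (a) to $\eta\equiv1$ therefore also shows that
\begin{equation}
\Rf\le\sup\{\Phi(r,t):r,t\ge0,\ r+t\le1\}.\label{eq:phi}
\end{equation}

\subsection{Result \ref{res:never}}

With $n=r+t$, we have
\[
\Phi=q_1n(1-n)+\delta r(1-r)-\gamma_1t^2-\gamma_2r^2.
\]
This concave function is maximized at
\[
t=\frac{q_1\gamma_2}{2N},\qquad r=\frac{\gamma_1q_2+q_1\delta}{2N},
\]
where $N=\gamma_1q_2+q_1\delta+q_1\gamma_2+\gamma_1\gamma_2$. Here $0<r<n<1/2$, and the first-order conditions give $\gamma_2r-\gamma_1t=\delta(1/2-r)>0$. As in \cite{jsh}, the prices $p=q_1/2$ and $\Delta=\delta/2$ implement these loads. By (\ref{eq:phi}), they attain $\Rf$.

Now reduce the coverage of the users $s\le r/2$ to $1-\epsilon$. If no one changes plan, this moves a load $d=\epsilon r/2$ from Technology 2 to Technology 1. Lower $p$ by $\gamma_1d$ and raise $\Delta$ by $(\gamma_1+\gamma_2)d$. All utilities of fully covered users are then unchanged. The other users preferred the bundle by at least $\delta r/2$, and still prefer it for small $\epsilon$. The same choices thus form an equilibrium, and revenue changes by
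\[
-\gamma_1dn+(\gamma_1+\gamma_2)dr=d(\gamma_2r-\gamma_1t)>0.
\]
\hfill\IEEEQED

\subsection{Proposition \ref{prop:construct}}

Take $\epsilon<\min\{y,z\}$, $q_1=1$, $q_2=1+\epsilon$, and
\begin{align*}
C_1(\ell)&=c+(\ell-z)^+/\epsilon,\\
C_2(\ell)&=(c-\kappa)+(\ell-y)^+/\epsilon.
\end{align*}
If $c\ge\kappa$, multiply the constants $c$ and $c-\kappa$ by $\min\{1,\ell/\epsilon\}$. The costs then vanish at zero and remain nondecreasing.

Set $p=\kappa$ and $\Delta=0$. Give the user of quantile $s\le X$ the coverage $\eta=(1-u(s)/\kappa)^+$, and give all others $\eta=0$. If exactly the users $s\le X$ take the bundle, the loads are $z$ and $y$. An upgrade is then worth $\kappa+\epsilon\vartheta(s)\ge\kappa$. Each user $s\le X$ thus values the bundle at least as much as the base plan, and at no less than $u(s)+\eta\kappa\ge\kappa$. The other users value both plans at $u(s)\le\kappa$. This is an equilibrium with revenue $\kappa X$.

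Given any loads $r,t$, let $r'=\min\{r,y\}$ and $t'=\min\{t,z\}$, with excesses $d_1=t-t'$ and $d_2=r-r'$. Since $u$ is nonincreasing and bounded,
\begin{align*}
\Phi(r,t)\le{}&(r'+t')u(r'+t')+\kappa r'+O(\epsilon)\\
&+L(d_1+d_2)-(d_1^2+d_2^2)/\epsilon,
\end{align*}
where $L=1+|c|+\kappa$ and the $O(\epsilon)$ term is uniform in $r,t$. The second line is at most $L^2\epsilon/2$. Now (\ref{eq:phi}) gives (\ref{eq:construct}). \hfill\IEEEQED

\subsection{Theorem \ref{thm:main}}

Fix an equilibrium. If $P\le0$, then $R\le0$. If $y=0$, then (\ref{eq:ir}) and (\ref{eq:ic}) give $R=pX\le XU(X)\le\Rf$. We therefore assume $P,y>0$.

Take any $K>\Rf$. Measure user mass in units of $y$, and prices and utilities in units of $K/y$. Then $y=1$, and it suffices to prove $R\le1+\ln2$. With $g=V(1)$, Prop.~\ref{prop:bench} gives
\begin{align}
U(s)+V(s)&\le1/s&&(0<s\le1),\label{eq:top}\\
U(s)&\le(1-g)/s&&(1\le s\le X),\label{eq:tail}
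\end{align}
as well as $0\le\Delta\le g$ and $P\le1$.

{\bf Case 1: $g\ge1$.} For $s\le1$ we have $V(s)\ge1$, so (\ref{eq:ir}) and (\ref{eq:top}) give
\[
\pi-h\le U+V-(1-h)V-h\le1/s-1.
\]
Also $\pi-h\le P\le1$. For $s>1$ we have $U\le0$ and $U+V\le1$, so $\pi\le(1-h)U+h(U+V)\le h$. Since $\int h=1$,
\[
R\le1+\int_0^1\min\{1,1/s-1\}\,ds=1+\ln2.
\]

{\bf Preparation for $g<1$.} Put $a=1-g>0$ and
\begin{gather*}
\bar p=\min\{p^+,a\},\qquad H=P-\bar p\ge0,\\
w=\max\{1,\bar pX/a\}.
\end{gather*}
Write $W=\pi-gh$, so that $R=g+\int W$.

For $s>1$ we have $V\le g$. Inequalities (\ref{eq:ir}), (\ref{eq:ic}), and (\ref{eq:tail}) then give $W\le\min\{p,U\}\le\min\{\bar p,a/s\}$. Hence
\begin{equation}
\int_{s>1}W\le a-\bar p+a\ln w.\label{eq:tailsum}
\end{equation}

If $w>1$, every subscriber with $s>a/\bar p$ has $U(s)<\bar p\le p$. She must take the bundle, so
\begin{equation}
gh\ge hV(s)\ge P-a/s.\label{eq:need}
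\end{equation}
Integrating over these subscribers, and using $\int h=1$ and $a/\bar p\ge1$, we get $g\ge(a+H)(w-1)-a\ln w$. Equivalently,
\begin{equation}
H(w-1)+a(w-\ln w)\le1.\label{eq:load}
\end{equation}

The ratio $\ln w/(w-\ln w)$ increases on $[1,e]$ and decreases afterwards. It is below $0.531$ for $w\le2$, and its maximum is $1/(e-1)<0.582$. If $k$ bounds this ratio and $w\ge w_0>1$, then (\ref{eq:load}) gives
\begin{equation}
a\ln w\le k\big(1-H(w_0-1)\big).\label{eq:k}
\end{equation}

{\bf Case 2: $g<1$ and $p\ge a$.} Here $\bar p=a$, $w=X$, and $P+g=1+H$. For $s\le1$ we have $V\ge g$, and as in Case 1, $W\le\min\{P,1/s-g\}$. This bound integrates over $(0,1]$ to $a+\ln(1+H)$. With (\ref{eq:tailsum}),
\[
R-1\le\ln(1+H)+a\ln w.
\]
We also have $P\le g+a/w$. For $w>1$ this follows from (\ref{eq:need}) as $s\to X$, and for $w=1$ it says $P\le1$. Thus $1+H\le2-2a+a/w$, and
\[
R-1\le\ln2+a\Big(\ln w+\frac1{2w}-1\Big).
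\]
The bracket is increasing for $w\ge1$ and negative at $w=2.1$. This settles $w\le2.1$.

For $w\ge2.1$, (\ref{eq:k}) gives $a\ln w\le0.582-0.64H$. The function $\ln(1+H)-0.64H$ is largest at $H=9/16$, where it is below $0.087$. Hence $R-1<0.669<\ln2$.

{\bf Case 3: $g<1$ and $p<a$.} Here $\bar p=p^+$ and $H\le\Delta\le g$. A bundle subscriber with $s\le1$ satisfies $(1-h)V\le1/s-P$, by (\ref{eq:ir}) and (\ref{eq:top}). Together with (\ref{eq:ic}), this gives
\[
(1-h)H\le(1-h)hV\le h(1/s-P).
\]
Thus $H\le h(1/s-\bar p)\le h/s$, and $W\le\bar p+H(1-gs)$. The last bound also holds for base subscribers with $s\le1$, for whom $W=p$. Integrating it and adding (\ref{eq:tailsum}),
\[
R-1\le H(1-g/2)+a\ln w.
\]
If $w\le1.85$, we use $H\le g=1-a$ to get
\[
R-1\le\frac{1-a^2}2+a\ln w\le\frac{1+(\ln w)^2}2<0.690.
\]
For larger $w$, we use $g\ge H$ and (\ref{eq:k}) to get
\begin{align*}
R-1&\le H-H^2/2+k\big(1-H(w_0-1)\big)\\
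&\le k+\tfrac12\big(1-k(w_0-1)\big)^2.
\end{align*}
For $1.85\le w\le2$, the choice $(k,w_0)=(0.531,1.85)$ gives $R-1<0.682$. For $w\ge2$, the choice $(0.582,2)$ gives $R-1<0.670$. All three values are below $\ln2$, which completes the upper bound.

{\bf Tightness.} We return to the original units. Let $y_0=1/(1+\ln2)$ and
\[
\vartheta(s)=\tfrac12\min\big\{2,\max\{1,y_0/s\}\big\}.
\]
Apply Prop.~\ref{prop:construct} with $c=\kappa=1/2$ and $X=1$. Then
\[
z=\int_0^{y_0}\min\{1,y_0/s-1\}\,ds=y_0\ln2,
\]
so $y=y_0$. Let $n=r+t$. If $n\le y_0$, the expression in braces in (\ref{eq:construct}) is at most $n\vartheta(n)\le y_0/2$. If $n>y_0$, then $u(n)=0$ and it equals $r/2\le y_0/2$. Thus $\Ra\ge1/2$ and $\Rf\le y_0/2+O(\epsilon)$. \hfill\IEEEQED

\subsection{Theorem \ref{thm:regular}}

Write $\beta=\beta(F)$, and let $M[f]=\sup_{0\le s\le1}sf(s)\ge0$. The right side of (\ref{eq:beta}) equals $M[\vartheta-c]$. Since $S(c+\xi)\le M[\vartheta-c]/\xi$, we have $\beta\le1/e$. In terms of quantiles, (\ref{eq:beta}) reads
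\begin{equation}
\int_0^1\big(\min\{\kappa,\vartheta(s)-c\}-b\kappa\big)^+ds\le M[\vartheta-c].\label{eq:betaq}
\end{equation}

{\bf Lower bound.} Clearly $G(F)\ge1$, so suppose $0\le b<\beta$. Then (\ref{eq:betaq}) fails for some $c$ and $\kappa$. Let $u=\vartheta-c$, and let $X$ be the length of the interval on which $u>b\kappa$. Then $u(X)\ge0$ and
\[
\int_0^X\min\{\kappa,u(s)\}\,ds>M[u]+b\kappa X.
\]
This forces $u(X)<\kappa$, since otherwise $M[u]\ge\kappa X$. The numbers $y,z$ in Prop.~\ref{prop:construct} are therefore positive. The supremum in (\ref{eq:construct}) is at most $M[u]+\kappa y<(1-b)\kappa X$. Hence $G(F)\ge1/(1-b)$, and we let $b\to\beta$.

{\bf Upper bound: a dual inequality.} Fix an equilibrium. We will show that, for all $\lambda,\mu\in\mathbb R$,
\begin{align}
(1-\beta)R\le{}&M[U-\lambda]+M[V-\mu]\nonumber\\
&+\lambda^+z+(\lambda+\mu)^+y.\label{eq:dual}
\end{align}
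To see that this suffices, consider
\[
nU(n)+\rho V(\rho)+\lambda(r+t-n)+\mu(r-\rho)
\]
for $(n,\rho,r,t)\in[0,1]^2\times[0,y]\times[0,z]$. By regularity, this is continuous and concave on that compact convex set. It is affine in $(\lambda,\mu)$. The minimax theorem \cite{sion} therefore lets us exchange the maximum over $(n,\rho,r,t)$ with the infimum over $(\lambda,\mu)$. One order gives the infimum of the right side of (\ref{eq:dual}). The other gives the maximum of the right side of (\ref{eq:bench}), which is at most $\Rf$.

Our proof of (\ref{eq:dual}) uses only (\ref{eq:ir}), (\ref{eq:ic}), $\Delta\ge0$, $0\le h\le1$, and the fact that $U,V$ are increasing affine functions of $\vartheta$. We may thus modify the data while preserving these properties.

{\bf Reduction to $\lambda\ge0$ and $\lambda+\mu\ge0$.} If $\lambda+\mu<0$, raising $\mu$ to $-\lambda$ does not increase the right side of (\ref{eq:dual}). So assume $\lambda+\mu\ge0$. If $\lambda<0$, set
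\begin{gather*}
U'=U-\lambda,\qquad V'=V+\lambda,\\
\Delta'=(\Delta+\lambda)^+,\qquad p'=P-\Delta'.
\end{gather*}
Then $p\le p'\le p-\lambda$. Revenue does not fall, and base subscribers still satisfy (\ref{eq:ir}). Bundle subscribers satisfy it because $U'+hV'\ge U+hV$. Those with $V'\ge0$ also satisfy $hV'\ge\Delta'$. If a bundle subscriber has $V'<0$, then $\Delta\le hV\le-\lambda$, so $\Delta'=0$. Resetting her $h$ to $0$ makes both inequalities hold and does not increase $y$. Inequality (\ref{eq:dual}) for the new data, with multipliers $(0,\lambda+\mu)$, now implies it for the old data.

Let $u=U-\lambda$ and $v=V-\mu$. It remains to prove, for $\lambda\ge0$ and $\lambda+\mu\ge0$, that
\begin{equation}
\int(\pi-\lambda-\mu h)\le\beta R+M[u]+M[v].\label{eq:goal}
\end{equation}

{\bf Case $\mu\le0$.} Count bundle subscribers with $h=0$ as base subscribers. Let $\hat p=p-\lambda$ and $\hat\Delta=\Delta-\mu\ge0$. The left side of (\ref{eq:goal}) is at most $\hat pX+\hat\Delta x$. Base subscribers have $u\ge\hat p$. Bundle subscribers have $V\ge hV\ge\Delta$, so $v\ge\hat\Delta$ and $u+v\ge\hat p+\hat\Delta$.

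If $u(X)\ge\hat p$, then $\hat pX+\hat\Delta x\le Xu(X)+xv(x)$. Otherwise, the subscribers with rank near $X$ take the bundle, and $\hat pX+\hat\Delta x\le(\hat p+\hat\Delta)X\le X(u(X)+v(X))$. Both bounds are at most $M[u]+M[v]$. This proves (\ref{eq:goal}) when $R\ge0$, and (\ref{eq:dual}) is trivial when $R<0$.

{\bf Case $\mu>0$.} A bundle subscriber with $hV=0$ pays $p$ and has $U\ge p$. Move her to the base plan, which keeps $R$ and does not decrease the left side of (\ref{eq:goal}). Let $B$ be the set of remaining bundle subscribers. On $B$ we have $V>0$, and we define
\[
h_1=\frac{(p-U(s))^+}{V(s)},\qquad h_2=\frac{\Delta}{V(s)}.
\]
Both are nondecreasing in $s$. By (\ref{eq:ir}) and (\ref{eq:ic}), $h_1+h_2\le h\le1$.

Let $\tau_i$ be the supremum of $h_i$ over the members of $B$ with $v>0$, or $0$ if there are none. By monotonicity, $\tau_1+\tau_2\le1$. Also $h_i\le\tau_i$ where $v>0$, and $h_i\ge\tau_i$ where $v\le0$. Hence $h_iv\le\tau_iv$ throughout $B$. Since $p\le U+h_1V$ and $\Delta=h_2V$, each member of $B$ satisfies
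\begin{align*}
p-\lambda-\mu h_1&\le\min\{p,\,u+\tau_1v\},\\
\Delta-\mu h_2&\le\min\{\Delta,\,\tau_2v\}.
\end{align*}
The two left sides sum to at least $\pi-\lambda-\mu h$.

A base subscriber has $p-\lambda\le\min\{p,u\}$, and we claim that she also has $\tau_1v\ge0$. Indeed, if $\tau_1>0$, some member of $B$ has $U<p$ and $v>0$. The base subscriber has $U\ge p$, so her rank is smaller and she too has $v>0$.

The left side of (\ref{eq:goal}) is therefore at most
\begin{equation}
\int\min\{p,u+\tau_1v\}+\int_B\min\{\Delta,\tau_2v\}.\label{eq:split}
\end{equation}
For any nondecreasing affine function $f$ of $\vartheta$, any $\kappa\in\mathbb R$, and any set $A$ of subscribers with mass $|A|$,
\[
\int_A\min\{\kappa,f(s)\}\le M[f]+\beta\kappa|A|.
\]
This is immediate if $\kappa\le0$ or $f$ is constant, and otherwise follows by scaling (\ref{eq:betaq}). Applying it to both terms bounds (\ref{eq:split}) by
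\[
\beta(pX+\Delta x)+M[u]+(\tau_1+\tau_2)M[v].
\]
Since $\tau_1+\tau_2\le1$, this proves (\ref{eq:goal}). \hfill\IEEEQED

\subsection{Result \ref{res:classes}}

The first row follows from Theorem~\ref{thm:main}, whose tight markets share one distribution. The other classes consist of regular distributions, so we compute $\beta$.

If the right side of (\ref{eq:beta}) is zero, so is the left. Otherwise the supremum is attained. Rescale both axes of $\sigma(\xi)=S(c+\xi)$ so that it is attained at $\xi=1$, with $\sigma(1)=1$. Then $\sigma(\xi)\le1/\xi$, with equality at $1$. A concave function that touches a differentiable function from below lies under the tangent at the point of contact. We use this for the last two classes.

{\bf Regular.} We showed above that $\beta\le1/e$. Equality holds for the regular distribution $\vartheta(s)=\min\{1,1/(es)\}$, as $c=0$ and $\kappa=1$ show.

{\bf Monotone hazard rate.} The tangent bound for $\ln\sigma$ gives $\sigma(\xi)\le e^{1-\xi}$. Moreover,
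\[
\max_{\kappa>0}\int_{b\kappa}^{\kappa}e^{1-\xi}\,d\xi=e(1-b)b^{b/(1-b)},
\]
with maximizer $\kappa=\ln(1/b)/(1-b)$. This maximum strictly decreases in $b$, so $\beta\le b^\ast$. At $b^\ast$ the maximizer is below $2$. Equality therefore holds for $\theta=\min\{E,2\}/2$, where $E$ is a standard exponential variable, with $c=0$.

{\bf Uniform.} Here $\sigma$ is concave until it reaches zero, so $\sigma(\xi)\le(2-\xi)^+$. For $\kappa\le2$,
\[
\int_{\kappa/3}^{\kappa}(2-\xi)^+d\xi=\frac{2\kappa}3\Big(2-\frac{2\kappa}3\Big)\le1,
\]
and for $\kappa\ge2$ the integral is at most $8/9$. Hence $\beta\le1/3$. For tightness, apply Prop.~\ref{prop:construct} with $c=1/2$ and $\kappa=X=3/8$. Then $M[u]=1/16$ and $\kappa y=1/32$, so $\Rf\le3/32+O(\epsilon)$, while $\Ra\ge9/64$.

This last example has $c\ge\kappa$, so it allows $C_i(0)=0$. In the two preceding examples, replace $\theta$ by $(1+\theta)/2$. This preserves the class and $\beta$, and gives $c=1/2\ge\kappa$. \hfill\IEEEQED

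\subsection{Proposition \ref{prop:shape}}

The upper bounds follow from Theorem~\ref{thm:main} and Result~\ref{res:classes}.

(a) For large $N$, let
\[
\eta(s)=\max\big\{1/N,\min\{1,3s/2\}\big\},\qquad\vartheta(s)=\frac1{N\eta(s)}.
\]
Put $y=\int_0^1\eta(s)\,ds\in[2/3,\,2/3+1/N]$. Take $q_1=\epsilon$, $q_2=1$, $C_1\equiv0$, and $C_2(\ell)=(\ell-y)^+/\epsilon$. At $p=1/N$ and $\Delta=0$, it is an equilibrium for everyone to take the bundle, so $\Ra\ge1/N$. Since $r\vartheta(r)\le\max\{r,2/3\}/N$, (\ref{eq:phi}) gives $\Rf\le y/N+O(\epsilon)$. Let $\epsilon\to0$ and then $N\to\infty$.

(b) Take $q_1=1$, $q_2=1+\epsilon$, and $\gamma_1=\gamma_2=\sqrt2$. By (\ref{eq:phi}) and $r^2+t^2\ge(r+t)^2/2$,
\[
\Rf\le\max_n\Big\{n(1-n)-\frac{n^2}{\sqrt2}\Big\}+\epsilon=\frac1{4+2\sqrt2}+\epsilon.
\]
Now let $X=\sqrt2/4$, $z=1/4$, and $y=X-z$. Give user $s\le X$ the coverage $\eta=(1-(X-s)/(2y))^+$, and give all others $\eta=0$. This coverage integrates to $y$. At loads $z$ and $y$,
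\[
U(s)=\tfrac12-2y+X-s,\qquad V(s)\ge2y.
\]
Thus $U+\eta V\ge1/2$ for $s\le X$, and $U<1/2$ for $s>X$. The prices $p=1/2$ and $\Delta=0$ give an equilibrium with revenue $\sqrt2/8$. Its ratio to the bound on $\Rf$ tends to $(1+\sqrt2)/2$ as $\epsilon\to0$. \hfill\IEEEQED

\end{document}
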